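# The Weak Recovery Threshold for Matrix Completion with Two Side Graphs and Atypical Movies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the recommender model of Zhang, Tan, and Suh, the genre of a movie governs its edges in a similarity graph and the noise in its ratings, but any movie may be atypical and appeal to the opposite audience. Under the least favourable prior on the atypical movies, the movie graph is independent of the rating matrix. We ask whether this graph can still reduce the number of ratings needed to estimate the matrix better than by guessing. It can. For $n$ users, $m=\Theta(n)$ movies, and graphs of bounded average degree, we identify the threshold
$$\sqrt{nm\,(1-\lambda_1)_+/(\mu^2+\delta^2y)}.$$
Here $\lambda_1$ is the signal-to-noise ratio of the user graph, $y$ measures how well the movie graph reveals genres, and $\mu,\delta$ depend on the rating noise. Exceeding this number by any constant factor suffices. We prove a matching converse outside an explicit corner of the parameter space, and a converse within a factor of $1.1$ inside it. Where the bounds match, the movie graph lowers a positive threshold exactly when it is above its own Kesten–Stigum threshold and the genres have different noise levels.

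**Key words.** Matrix completion, weak recovery, stochastic block model, broadcasting on trees, less noisy order.

**AMS subject classifications.** 62B10, 60J80, 68Q87.

## 1. Introduction

Similarity graphs can compensate for a shortage of ratings. Zhang, Tan, and Suh [22] quantified this for exact recovery in a model with two communities of users, two genres of movies, and a stochastic block model (SBM) on each side. Their model has two distinctive features. An unrestricted set of *atypical* movies attracts the audience of the other genre, and the two genres have their own noise levels $\theta_A$ and $\theta_R$.

Their learner must output the genres, so a graph that reveals genres is plainly useful. A recommender, however, mainly needs the rating matrix. Once any movie may be atypical, a genre says nothing about who likes the movie. This raises the question we study: *what is the movie graph worth for estimating a matrix of which it is independent?* We consider the point at which estimation first becomes possible, where each user rates a bounded number of movies on average.

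The movie graph can only indicate which columns are reliable, but this creates a feedback loop. Suppose the users are known with a small squared correlation $x$. It takes two ratings to see a noise level, so the ratings of a movie carry information of order $x^2$ about its genre. A critical movie graph amplifies this to order $x$, which in turn improves the user estimates by order $x^2$. The saturation term that usually rules out recovery below the Kesten–Stigum threshold is also of order $x^2$. A sharp converse must therefore control the constants around the whole loop.

**Main Contributions.** Theorem 3.1 shows that weak recovery is possible above the threshold in the abstract, for all parameters. Theorem 3.2 and Corollary 3.3 show that it is impossible at and below that threshold for a wide range of parameters, and locate the true threshold within 10% for the rest. No large-degree assumption is made. The main tool is a quantitative form of the stringy tree lemma (Lemma 5.1). We combine it with two information inequalities for a single movie of unknown genre (Lemma 5.4).

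**Related Works.** The known sharp thresholds for matrix completion with SBM side graphs concern exact recovery at logarithmic degree [2, 4, 12, 21, 22]. We are not aware of a weak recovery result for the model of [22].

For one symmetric two-community SBM, weak recovery begins at the Kesten–Stigum threshold [14, 15, 16]. Labelled and bipartite versions appear in [11, 6]. Without graphs, our achievability condition reduces to the analogue of the message-passing condition of Karger, Oh, and Shah [10] for crowdsourcing; see also [3] for spectral thresholds. Known inhomogeneous noise is treated in [8] for dense matrices. Tightness of the Kesten–Stigum bound is delicate beyond two labels, and is known for symmetric models with three or four labels in the settings of [17, 18]. Our movies have four labels without that symmetry, and our threshold involves a nontrivial belief propagation fixed point.

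We borrow several ideas. The stringy tree lemma is due to Evans, Kenyon, Peres, and Schulman [5]. Yu and Polyanskiy [20] used a strict version of it, comparing fixed points after adding input noise, to prove uniqueness. Lemma 5.3 makes their comparison quantitative. An explicit bound on the effect of revealed labels below the Kesten–Stigum threshold is in [9]. Replacing messages by erasure channels in the less noisy order follows [19, 7]. Subsection 4.2 uses the area-theorem method of coding theory, applied to SBMs in [1].

**Outline.** Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 prove achievability and the converse. Section 6 lists open questions, and two appendices contain the elementary inequalities.

## 2. Problem statement

### 2.1. Notation

Logarithms are natural, $t_+=\max\{t,0\}$, and a *sign* is a $\{\pm1\}$-valued random variable. For a bounded random variable $A$ and an observation $O$, put
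$$\Psi(A\mid O)=\mathbb E\big[\mathbb E[A\mid O]^2\big].$$
For every square-integrable function $Z$ of $O$, Cauchy–Schwarz gives
$$\Psi(A\mid O)\ge(\mathbb E[AZ])^2/\mathbb E[Z^2].\tag{2.1}$$
If $A$ is a uniform sign, then $\frac12\Psi(A\mid O)\le I(A;O)\le\Psi(A\mid O)$.

### 2.2. Model

There are $n$ users and $m$ movies, with $m/n\to\zeta\in(0,\infty)$. User $i$ has a community $u_i\in\{\pm1\}$. Movie $j$ has a genre $g_j$, equal to $+1$ for action and $-1$ for romance. It also has an audience $s_j$, equal to $g_j$ if the movie is typical and to $-g_j$ otherwise. The nominal rating matrix is $B_{ij}=u_is_j$.

All the $u_i,g_j,s_j$ are independent uniform signs. Thus, as is usual for sparse SBMs, independent labels replace the exact bisections of [22]. Remark 2.2 justifies the prior on $s$.

Each nominal rating is flipped independently with probability $\theta_A$ or $\theta_R$, according to genre, where $\theta_A,\theta_R\in(0,\frac12)$. Write $w_+=1-2\theta_A$, $w_-=1-2\theta_R$, and $v_j=s_jw_{g_j}$. The actual rating $V_{ij}$ is then a sign of mean $u_iv_j$. Define
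$$\mu=\tfrac12(w_+^2+w_-^2),\qquad\delta=\tfrac12|w_+^2-w_-^2|.$$

### 2.3. Observations

Fix $c>0$ and $a_k\ge b_k\ge0$ for $k=1,2$. The learner knows the parameters and sees the following, which are independent given the labels.

1. Each entry of $V$, independently with probability $p=c/\sqrt{nm}$. The expected number of observed ratings is $c\sqrt{nm}$.
2. A graph $G_1$ on the users, with edge probability $a_1/n$ within communities and $b_1/n$ across.
3. A graph $G_2$ on the movies, with edge probability $a_2/m$ within genres and $b_2/m$ across.

Note that $G_2$ is independent of $(B,G_1)$. Put
$$d_k=\frac{a_k+b_k}2,\qquad\tau_k=\frac{a_k-b_k}{a_k+b_k},\qquad\lambda_k=d_k\tau_k^2.$$
An absent graph has $d_k=\tau_k=0$.

Consider a Galton–Watson tree with $\mathrm{Poisson}(d_2)$ offspring. Give the root a uniform sign, and let each child copy its parent with probability $(1+\tau_2)/2$. Let $y_k$ be $\Psi$ of the root sign given the tree and the signs in generation $k$. The sequence $y_k$ decreases from $y_0=1$, and we set $y=\lim_k y_k$. The arguments for (4.1) and (5.5) below, with the ratings omitted, give the standard bounds
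$$\frac{\lambda_2y_k}{1+\lambda_2y_k}\le y_{k+1}\le1-e^{-\lambda_2y_k}.$$
Hence $y=0$ if $\lambda_2\le1$, and $y\ge1-1/\lambda_2$ if $\lambda_2>1$.

### 2.4. Objective

**Definition 2.1 (Weak recovery).** Weak recovery is possible if there are estimators $\widehat B\in\{\pm1\}^{n\times m}$, possibly randomized, with
$$\liminf_{n\to\infty}\frac1{nm}\sum_{i,j}\mathbb E[\widehat B_{ij}B_{ij}]>0.$$

*Remark 2.2.* Suppose that an adversary who knows $u,g,G_1,G_2$ chooses the atypical movies. The learner can multiply the columns by independent uniform signs, run an estimator, and undo the signs. The randomized instance has exactly the law above. Our prior is therefore least favourable, and the results also hold in the worst case over the atypical sets, which is the criterion of [22].

### 2.5. Local structure

Let $\mathcal T$ be the following branching process, whose root has uniform labels.

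- A user has $\mathrm{Poisson}(d_1)$ user children, whose communities have correlation $\tau_1$ with its own. It also has $\mathrm{Poisson}(\ell_1)$ movie children with uniform labels, where $\ell_1=c\sqrt\zeta$.
- A movie has $\mathrm{Poisson}(d_2)$ movie children, whose genres have correlation $\tau_2$ with its own and whose audiences are uniform. It also has $\mathrm{Poisson}(\ell_2)$ user children with uniform labels, where $\ell_2=c/\sqrt\zeta$.
- Each user–movie edge carries an independent rating of mean $uv$.

Join $G_1$, $G_2$, and the observed ratings into one graph. The usual breadth-first coupling [15] shows that, for fixed $k$, the labelled balls of radius $k$ around user 1 and movie 1 converge jointly in total variation. The limit consists of the first $k$ generations of two independent copies of $\mathcal T$, rooted at a user and at a movie.

## 3. Main results

Define
$$\nu=\mu^2+\delta^2y,\qquad\Lambda=\lambda_1+c^2\nu,\qquad c^*=\sqrt{\frac{(1-\lambda_1)_+}{\mu^2+\delta^2y}}.$$
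Then $c>c^*$ is equivalent to $\Lambda>1$.

**Theorem 3.1.** *If $c>c^*$, weak recovery is possible.*

The converse uses three more constants:
$$\gamma=\sin\Big(\tfrac12\big|\arcsin w_+^2-\arcsin w_-^2\big|\Big),\qquad\Gamma=\frac{\delta^2\gamma}{\mu^3},\qquad K=\frac\nu{\mu^2}\ge1.$$
The constant $\Gamma$ measures the strength of the feedback loop.

**Theorem 3.2.** *(a) Suppose that*
$$2\Gamma\le K^2+\sqrt\zeta\qquad\text{or}\qquad\lambda_2\le\tfrac12.\tag{3.1}$$
*Then weak recovery is impossible for $c\le c^*$.*

*(b) For all parameters, weak recovery is impossible for $c\le c^*/1.1$.*

**Corollary 3.3.** *Weak recovery is possible if and only if $c>c^*$, provided that at least one of the following holds:*

*(i) $(1-2\theta_A)^2$ and $(1-2\theta_R)^2$ are within a factor of five of each other;*

*(ii) $\zeta\ge3.35$;*

*(iii) $\lambda_2\le\frac12$ or $\lambda_2\ge\frac{10}3$.*

*Proof.* Put $\eta=\delta/\mu\in[0,1)$ and $D=1-w_+^2w_-^2$. Since $\mu+\delta\le1$,
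$$D\ge1-\frac{\mu-\delta}{\mu+\delta}=\frac{2\delta}{\mu+\delta}.$$
The half-angle formula gives $2\gamma^2=D-\sqrt{D^2-4\delta^2}\le4\delta^2/D$. Therefore
$$\gamma^2\le\mu^2\eta(1+\eta),\qquad\Gamma\le\eta^{5/2}\sqrt{1+\eta}\le\sqrt2\,\eta^2.\tag{3.2}$$
In case (i), $\eta\le\frac23$, so $\Gamma^2\le\frac{160}{729}<\frac14$. In case (ii), $1+\sqrt\zeta\ge2\sqrt2$. If $\lambda_2\ge\frac{10}3$, then $y\ge0.7$, so $K\ge1+0.7\eta^2\ge1.7\eta$ and $K^2\ge2\sqrt2\,\eta^2$. Thus (3.1) holds in every case. ∎

*Remark 3.4.* Let $\lambda_1<1$. By (iii), the threshold without $G_2$ is always $\sqrt{1-\lambda_1}/\mu$. So, *for all parameters*, $G_2$ strictly helps when $\lambda_2>1$ and $\theta_A\ne\theta_R$. Under (3.1), it helps in no other case. By contrast, the formula for $c^*$ rewards any $\lambda_1>0$.

The formula is also a product of one factor for each graph. Under (3.1), then, two graphs that are useless separately are useless together. The synergy found for exact recovery in [22] does not occur.

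*Example 3.5 ($n=m$).* Take $(\theta_A,\theta_R)=(0.4,0.1)$, for which [22] shows that $G_2$ is useless for exact recovery. Here $\mu=0.34$, $\delta=0.3$, and $2\Gamma\approx1.47<2$, so the weak recovery threshold is sharp for all graph parameters. It stays at about $2.94\sqrt{1-\lambda_1}$ ratings per user while $\lambda_2\le1$. It is strictly smaller for $\lambda_2>1$ and tends to about $2.21\sqrt{1-\lambda_1}$ as $\lambda_2\to\infty$.

*Example 3.6 ($n=5m$).* The pairs $(0.3,0.03)$, $(0.3,0.15)$, and $(0.35,0.1156)$ studied in [22] have $2\Gamma\approx0.82$, $0.28$, and $0.85$. The threshold is again sharp for all graph parameters.

## 4. Proof of Achievability

We first give the learner a few labels, called *seeds*, and obtain an accuracy that does not depend on their density. We then remove them.

### 4.1. The tree with seeds

Reveal each $u_i$ and each $g_j$ independently with probability $\varepsilon>0$. We use one external result.

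**Boundary irrelevance** ([20, Theorem 1]). *In the broadcast process of Subsection 2.3 with seeds of density $\varepsilon>0$, the law of the root's posterior given the first $k$ generations and their seeds has the same limit as $k\to\infty$ whether or not the signs in generation $k$ are also revealed.*

In particular, the limit of $\Psi$ of the root sign given the tree and the seeds alone is at least $y$.

Observe the first $k$ generations of $\mathcal T$, with their ratings and seeds. Let $X_k$ be the posterior mean of $u$ at a user root, and $M_k$ that of $v$ at a movie root. The second moments $\underline x_k=\mathbb EX_k^2$ and $\underline q_k=\mathbb EM_k^2$ increase to limits $\underline x\ge\varepsilon$ and $\underline q$.

**Lemma 4.1.** *If $\Lambda>1$, then for every $\varepsilon>0$,*
$$\underline x\ge x^*:=\frac{\Lambda-1}{\Lambda+\ell_2},\qquad\underline q\ge q^*:=\frac{\nu\ell_2x^*}{1+\ell_2x^*}.$$

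*Proof.* At a user root, take $Z=\tau_1\sum_iX_k^{(i)}+\sum_jV_jM_k^{(j)}$. The sums run over its user and movie children, and each estimate is computed from that child's subtree. Given $u$, this is a compound Poisson variable with mean $uT$ and variance $T$, where $T=\lambda_1\underline x_k+\ell_1\underline q_k$. By (2.1),
$$\underline x_{k+1}\ge T/(1+T).\tag{4.1}$$

At a movie root, let $\omega_k$ be the posterior mean of $w_g^2$ given the seeded depth-$k$ subtree reached through movie–movie edges only. By boundary irrelevance, $\lim_k\mathbb E\omega_k^2\ge\nu$.

Take $Z=\omega_k\sum_iV_iX_k^{(i)}$, summing over the user children, and put $\rho=\ell_2\underline x_k$. Given $(s,g)$, the sum is independent of $\omega_k$ and has mean $\rho v$ and variance $\rho$. Hence $\mathbb E[vZ]=\rho\,\mathbb E\omega_k^2$ and $\mathbb EZ^2\le\rho(1+\rho)\mathbb E\omega_k^2$. Applying (2.1) and letting $k\to\infty$ gives
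$$\underline q\ge\frac{\nu\ell_2\underline x}{1+\ell_2\underline x}.$$
Together with (4.1) and $\ell_1\ell_2=c^2$, this yields $\underline x\ge(1-\underline x)\Lambda\underline x/(1+\ell_2\underline x)$. Dividing by $\underline x>0$ proves both bounds. ∎

### 4.2. Removing the seeds

Choose $c^*<c_0<c_1<c$, with sampling probabilities $p_0<p_1<p$. Let $\beta=x^*q^*/4>0$, evaluated at $c_0$. Write $O_t$ for the two graphs and the ratings sampled with probability $t$. Write $O_t^-$ for the same data with entry $(1,1)$ withheld, and $\Sigma$ for the seeds.

Apply (2.1) to $V_{11}$ and the product $X_kM_k$ computed around user 1 and movie 1. Subsection 2.5 gives $\liminf_n\Psi(V_{11}\mid O^-_{p_0},\Sigma)\ge\underline x_k\underline q_k$. Letting $k\to\infty$,
$$\liminf_n I(V_{11};O^-_{p_0},\Sigma)\ge2\beta.\tag{4.2}$$

Put $F(t)=I(O_t;\Sigma\mid G_1,G_2)$. The seed locations are independent of everything else, so $0\le F\le\varepsilon(n+m)$. Differentiating in the sampling probability of each entry, and using the chain rule and exchangeability, gives
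$$F'(t)=nm\,I(V_{11};\Sigma\mid O_t^-).$$
Hence some $t\in[p_0,p_1]$ has
$$I(V_{11};\Sigma\mid O_t^-)\le\frac{\varepsilon(n+m)}{(c_1-c_0)\sqrt{nm}}\le C\varepsilon,$$
with $C$ independent of $\varepsilon$ and $n$. Since ratings can be discarded,
$$I(V_{11};O_{p_1}^-)\ge I(V_{11};O_t^-)\ge I(V_{11};O^-_{p_0},\Sigma)-C\varepsilon.$$
Take $C\varepsilon<\beta$. Using (4.2) and $\mathbb E[V_{11}\mid O^-_{p_1}]=\mathbb E[u_1v_1\mid O^-_{p_1}]$, we obtain for large $n$
$$\Psi(u_1v_1\mid O_{p_1})\ge\beta.\tag{4.3}$$

### 4.3. The estimator

Keep each observed rating for training with probability $p_1/p$ and hold out the rest. Draw $(u',v')$ from the posterior given the training data $O_{p_1}$, and let $R=\langle u,u'\rangle/n$. By exchangeability and (4.3), $\mathbb E[R\langle v,v'\rangle/m]\ge\beta$. Thus $\mathbb ER^2\ge\beta^2$.

If movie $j$ has a held-out rating, pick one of its held-out raters $i(j)$ uniformly and put $\hat s_j=u'_{i(j)}V_{i(j)j}$. Otherwise let $\hat s_j$ be a uniform sign. Output $\widehat B_{ij}=u'_i\hat s_j$.

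Condition on the labels, the training data, and $u'$. The rater $i(j)$ is uniform among users with no training rating of $j$, and its rating has fresh noise. The expected number of excluded users is $O(1)$. Hence the conditional mean of $\hat s_js_j$ is $\pi w_{g_j}R$, up to an error tending to zero in $L^1$, where $\pi=1-e^{-(c-c_1)/\sqrt\zeta}$. Consequently
$$\frac1{nm}\sum_{i,j}\mathbb E[\widehat B_{ij}B_{ij}]\ge\pi\min\{w_+,w_-\}\beta^2-o(1).$$
This proves Theorem 3.1. ∎

## 5. Proof of Converse

### 5.1. Comparison of channels

For channels on a common finite input alphabet, write $W\preceq W'$ if
$$\Psi(f\mid\text{output of }W)\le\Psi(f\mid\text{output of }W')$$
for every input law and every real function $f$ of the input. This is a form of the less noisy order [13], but we need only the definition. Let $W*W'$ output conditionally independent observations from both channels. The order is preserved by three operations:

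- taking the product with a common channel, because conditioning on its output only changes the input law;
- passing the input through a common Markov kernel, because $f$ can be replaced by its conditional mean given the kernel's output;
- forming mixtures whose index is revealed and independent of the input.

Now let the input be a sign $\sigma$ of mean $z\in(-1,1)$, and set
$$\kappa_W(z)=\frac{\operatorname{Var}\mathbb E[\sigma\mid\text{output}]}{1-z^2}.$$
Then $W\preceq W'$ means $\kappa_W\le\kappa_{W'}$. The channel $\mathsf R_h$, which reveals its input with probability $h$ and otherwise erases it, has $\kappa\equiv h$. If $P_\pm$ are the output laws of $W$ and $\bar P$ is their mixture under the prior, Cauchy–Schwarz gives
$$\kappa_W(z)=1-\sum\frac{P_+P_-}{\bar P}\le1-\Big(\sum\sqrt{P_+P_-}\Big)^2.\tag{5.1}$$

A *symmetric* channel is one equivalent to a mixture of binary symmetric channels with a revealed correlation $\xi\in[0,1]$. For such a channel, define
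$$\chi(W)=\mathbb E\xi^2,\qquad\Phi_W(t)=\mathbb E\frac{\xi^2}{1-t\xi^2}\quad(0\le t<1).$$
Bayes' rule gives $\kappa_W(z)=(1-z^2)\Phi_W(z^2)$. Symmetric channels are therefore ordered by $\Phi$, and $W\preceq\mathsf R_{\chi(W)}$.

Let $\mathsf P_dW$ be the product of a $\mathrm{Poisson}(d)$ number of copies of $W$. Comparison with erasure channels shows that, for symmetric channels,
$$\chi(W*W')\le\chi(W)+\chi(W'),\qquad\chi(\mathsf P_dW)\le1-e^{-d\chi(W)}.\tag{5.2}$$
Finally, $\mathsf N_\phi W$ denotes $W$ preceded by a binary symmetric channel of correlation $\phi$. On symmetric channels it replaces $\xi$ by $\phi\xi$.

### 5.2. Amplification by the movie graph

The stringy tree lemma [5] says that independent noise on two branches leaves more information than shared noise. We need a lower bound on the difference.

**Lemma 5.1.** *Let $W,W'$ be symmetric, let $\alpha,t\in[0,1)$, and write $\mathsf N=\mathsf N_{\sqrt\alpha}$. Then*
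$$\Phi_{\mathsf NW*\mathsf NW'}(t)-\Phi_{\mathsf N(W*W')}(t)\ge\frac{\alpha(1-\alpha)^2}{1-\alpha t}\,\chi(W)\chi(W').\tag{5.3}$$

*Proof.* See Appendix A. ∎

This surplus pays for an occasional revelation of the input.

**Lemma 5.2.** *In the same notation, if $2h\le(1-\alpha)^2\chi(\mathsf P_dW)^2$, then*
$$\mathsf N(\mathsf P_dW*\mathsf R_h)\preceq\mathsf P_d\mathsf NW.$$

*Proof.* Fix an integer $L\ge1$ and let $A=\mathsf P_{d/L}W$, so that $A^{*L}$ is equivalent to $\mathsf P_dW$. Put $\chi_l=\chi(A^{*l})$ and
$$h_l=(1-\alpha)^2\sum_{j=0}^{l-1}\chi_j(\chi_{j+1}-\chi_j).$$
By (5.2), $0\le\chi_{j+1}-\chi_j\le\chi(A)\le d/L$. We claim that $\mathsf N(A^{*l}*\mathsf R_{h_l})\preceq(\mathsf NA)^{*l}$, which is trivial for $l=0$.

Assume the claim for $l$. Then $(\mathsf NA)^{*(l+1)}\succeq\mathsf N(A^{*l}*\mathsf R_{h_l})*\mathsf NA$. By Lemma 5.1, the $\Phi$-function of the latter channel exceeds that of $\mathsf N(A^{*(l+1)}*\mathsf R_{h_l})$ by at least $\alpha(h_{l+1}-h_l)/(1-\alpha t)$. On the other hand, for any symmetric $S$,
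$$\Phi_{\mathsf N(S*\mathsf R_h)}(t)=(1-h)\Phi_{\mathsf NS}(t)+\frac{h\alpha}{1-\alpha t}.\tag{5.4}$$
Raising $h$ from $h_l$ to $h_{l+1}$ thus costs at most the surplus. This proves the claim.

Iterating Lemma 5.1 with its right side dropped gives $\mathsf NA\preceq\mathsf P_{d/L}\mathsf NW$. Hence $\mathsf N(\mathsf P_dW*\mathsf R_{h_L})\preceq\mathsf P_d\mathsf NW$. Moreover,
$$2h_L=(1-\alpha)^2\Big(\chi_L^2-\sum_{j<L}(\chi_{j+1}-\chi_j)^2\Big)\ge(1-\alpha)^2\big(\chi(\mathsf P_dW)^2-d/L\big).$$
Let $L\to\infty$, noting that (5.4) is continuous and nondecreasing in $h$. ∎

Let $\mathcal Q=\mathsf P_{d_2}\mathsf N_{\tau_2}$. This operator preserves $\preceq$, and $y_k=\chi(\mathcal Q^k\mathsf R_1)$. For $h\in[0,1]$, define
$$W_0=\mathsf R_1,\qquad W_{k+1}=\mathcal Q(W_k*\mathsf R_h).$$
Since $W_1\preceq W_0$, the sequence decreases. Put $Y(h)=\lim_k\chi(W_k)$.

**Lemma 5.3.** *We have $Y(h)\le y+\sqrt{2h}$. If $\lambda_2\le\frac12$, then $Y(h)\le h$.*

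*Proof.* Write $Y=Y(h)$. For the first bound we may assume $0<\sqrt{2h}<Y$. Set $\alpha=1-\sqrt{2h}/Y$ and $S_k=\mathsf N(W_k*\mathsf R_h)$.

Since $\chi(W_{k+1})\ge Y$, Lemma 5.2 applies with $d=d_2$ and $W=\mathsf N_{\tau_2}(W_k*\mathsf R_h)$. The operators $\mathsf N$ and $\mathsf N_{\tau_2}$ commute, so it gives $S_{k+1}\preceq\mathcal QS_k$. Hence $S_k\preceq\mathcal Q^k\mathsf R_1$, and
$$Y-\sqrt{2h}=\alpha Y\le\chi(S_k)\le y_k\to y.$$
The second bound follows from $Y\le\lambda_2(Y+h)$, a consequence of (5.2). ∎

### 5.3. The ratings of one movie

Let $\mathsf L_\rho$ be the channel that maps $(s,g)$ to a $\mathrm{Poisson}(\rho)$ number of independent signs of mean $v=sw_g$.

**Lemma 5.4.** *(a) Let $(s,g)$ be uniform. Let $O$ consist of the output of $\mathsf L_\rho$ and an independent observation of $g$ through $\mathsf R_Y$, where $Y\in[0,1]$. Then*
$$\Psi(v\mid O)\le\mu\big(1-e^{-\rho(\mu^2+\delta^2Y)/\mu}\big).$$

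*(b) When $s$ is an independent uniform sign, the channel from $g$ to the output of $\mathsf L_\rho$ is $\preceq\mathsf R_h$, where $h=\min\{1,\gamma^2\rho^2/2\}$.*

*Proof.* See Appendix B. ∎

### 5.4. Closing the loop

Observe the first $k$ generations of $\mathcal T$, their ratings, and all labels in generation $k$. There are no seeds.

At a user root, let $U_k$ be the channel from $u$ to this observation. It is symmetric, because flipping every $u$ and every $s$ preserves the law of the ratings. Put $x_k=\chi(U_k)$. At a movie root, let $H_k$ be the channel from $g$ to the observation, and let $q_k$ be $\Psi$ of $v$ given the observation. By the Markov property, $x_k$ and $q_k$ decrease to limits $x$ and $q$.

*Users.* A user child contributes the channel $\mathsf N_{\tau_1}U_k$. For a movie child, the observed subtree is independent of $u$. Given that subtree, the connecting rating has mean $uM$, where $M$ is the posterior mean of the child's $v$. This is a symmetric channel with $\chi=q_k$. Comparing every child with an erasure channel gives
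$$x_{k+1}\le1-e^{-\lambda_1x_k-\ell_1q_k},\qquad\text{so}\qquad-\log(1-x)\le\lambda_1x+\ell_1q.\tag{5.5}$$

*Movies.* Fix $k_0$, put $\rho_0=\ell_2x_{k_0}$ and $h=\min\{1,\gamma^2\rho_0^2/2\}$, and let $k\ge k_0$. A user child acts by mapping $(s,g)$ to $(V,u)$, revealing $V$, and passing $u$ through $U_k$. Replacing $U_k$ by $\mathsf R_{x_{k_0}}$ can only increase this channel. If $u$ is then erased, $V$ is uninformative. Otherwise the informative part is $uV$, a sign of mean $v$. Together, the user children therefore form a channel $\preceq\mathsf L_{\rho_0}$.

The movie children contribute the conditionally independent channel $\mathcal QH_k$, with input $g$. Lemma 5.4(b) gives $H_{k+1}\preceq\mathcal QH_k*\mathsf R_h$. Starting from $H_{k_0}\preceq\mathsf R_1$, induction yields $H_{k_0+l}\preceq W_l*\mathsf R_h$. Hence
$$\mathcal QH_{k_0+l}\preceq W_{l+1}\preceq\mathsf R_{\chi(W_{l+1})}.$$
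Applying Lemma 5.4(a) and letting $l\to\infty$, we find
$$q\le\mu\big(1-e^{-\rho_0(\mu^2+\delta^2Y(h))/\mu}\big).\tag{5.6}$$

By Lemma 5.3, $Y(h)\le y+\gamma\rho_0$. Let $k_0\to\infty$, and write $\rho=\ell_2x$ and $r=\mu\rho$. Then
$$q\le\mu\big(1-e^{-Kr-\Gamma r^2}\big).\tag{5.7}$$
Note that $\mu Kr=\nu\rho$ and $\ell_1\nu\rho=c^2\nu x$. We now show that $x=0$ under each hypothesis of Theorem 3.2.

**Case 1: $\Lambda\le1$ and $2\Gamma\le K^2+\sqrt\zeta$.** The inequality $1-e^{-z}\le z/(1+z/2)$ and (5.7) give
$$q\le\nu\rho\,\frac{1+\Gamma r/K}{1+Kr/2}\le\nu\rho\Big(1+\frac{(2\Gamma-K^2)_+}{2K}\,r\Big)\le\nu\rho\Big(1+\frac{\sqrt\zeta\,r}2\Big).$$
Since $c^2\mu^2\le c^2\nu\le1$, we have $\sqrt\zeta\,r=c\mu x\le x$. By (5.5),
$$-\log(1-x)\le\Lambda x+c^2\nu x^2/2\le x+x^2/2,$$
which forces $x=0$.

**Case 2: $\Lambda\le1$ and $\lambda_2\le\frac12$.** Here $\nu=\mu^2$. Use $Y(h)\le h$ in (5.6). By (3.2), $\delta^2\gamma^2/(2\mu^4)\le1$, so $q\le\mu(1-e^{-r-r^3})$. For $r<1$,
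$$-\log(1-r)\ge r+\frac{r^2}2+\frac{r^3}3+\frac{r^4}4\ge r+r^3,$$
because $r^2/2+r^4/4\ge r^3/\sqrt2$. Thus $q\le\mu r=\nu\rho$, a bound that is trivial for $r\ge1$. Now (5.5) gives $-\log(1-x)\le x$, so $x=0$.

**Case 3: $\lambda_1+1.21c^2\nu\le1$.** If $1.21r<1$, then
$$-\log(1-1.21r)\ge1.21r+0.73r^2+0.59r^3\ge r+\sqrt2\,r^2,$$
because $0.21-0.69r+0.59r^2$ has negative discriminant. Hence $1-e^{-r-\sqrt2r^2}\le1.21r$ for all $r\ge0$.

We have $\Gamma\le\sqrt2$ by (3.2), and $1-e^{-Kz}\le K(1-e^{-z})$ since $K\ge1$. So (5.7) gives $q\le1.21\nu\rho$. Again (5.5) yields $-\log(1-x)\le x$, and $x=0$.

### 5.5. Return to the finite model

Fix $k$ and let $\mathcal I$ be the set of nodes at distance less than $k$ from user 1. Reveal all labels outside $\mathcal I$. With probability $1-o(1)$, the following hold: the ball of radius $k$ is a tree with at most $\log n$ nodes, it avoids movie 1, and the revealed $u$'s and the revealed $g$'s each sum to $O(n^{2/3})$.

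The posterior of the labels in $\mathcal I$ is a product over pairs touching $\mathcal I$. Edges and observed ratings give exactly the tree posterior. Unobserved ratings contribute constants. The non-edges at a user $i\in\mathcal I$ contribute
$$\prod_{i'\not\sim i}\Big(1-\frac{d_1(1+\tau_1u_iu_{i'})}n\Big)=e^{-d_1+O(n^{-1/3})},$$
whatever the labels in $\mathcal I$ are. The same holds for movies, with $d_2$ in place of $d_1$. Counting pairs inside $\mathcal I$ twice changes the product by a factor $1+o(1)$. Hence the posterior is within a factor $1+o(1)$ of the tree posterior.

On this event $s_1$ is revealed, so every estimator satisfies
$$\mathbb E[\widehat B_{11}u_1s_1]\le\sqrt{x_k}+o(1).$$
By exchangeability, the same bound holds uniformly over all entries. Since $x_k\to0$, Theorem 3.2 follows. ∎

## 6. Conclusion and future directions

A movie graph that is independent of the rating matrix can lower the weak recovery threshold by indicating which columns are reliable. Under (3.1), it divides the threshold by exactly $\sqrt{1+\delta^2y/\mu^2}$. Three questions remain.

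1. We have not proved sharpness when (3.1) fails. Failure requires all of the following: $\zeta<3.35$, $\frac12<\lambda_2<\frac{10}3$, and squared biases $w_\pm^2$ more than a factor of five apart. In that corner we know only that the threshold lies in $[c^*/1.1,\,c^*]$.
2. Our estimator samples from a posterior, and we make no claim about its running time. Can $c^*$ be reached in polynomial time?
3. With genres of unequal sizes, the feedback can be stronger. Can a movie graph below its own threshold then lower the threshold for the ratings?

## Appendix A. Proof of Lemma 5.1

Both sides of (5.3) are bilinear in the mixing laws. We may therefore take binary symmetric channels of correlations $\xi,\xi'$, and by continuity assume $\xi,\xi'<1$. Put $P=\xi\xi'$. For $r\in[0,1]$, define
$$A_\pm(r)=\Big(\frac{\xi\pm\xi'}{1\pm rP}\Big)^2,\qquad J_k(r)=\frac12\sum_\pm(1\pm rP)A_\pm(r)^{k+1}.$$
The channel $W*W'$ has squared correlation $A_\pm(1)$ with probability $(1\pm P)/2$. The channel $\mathsf NW*\mathsf NW'$ has squared correlation $\alpha A_\pm(\alpha)$ with probability $(1\pm\alpha P)/2$. So the left side of (5.3) equals
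$$\alpha\sum_{k\ge0}(\alpha t)^k\big(J_k(\alpha)-J_k(1)\big).\tag{A.1}$$

The identity $1-A_\pm(1)=(1-\xi^2)(1-\xi'^2)/(1\pm P)^2$ shows that $A_-(1)\le A_+(1)\le1$. The number $\bar A=J_0(1)$ is a weighted average of these two values. As $A_+$ decreases and $A_-$ increases in $r$, we have $A_-(r)\le\bar A\le A_+(r)$ on $[0,1]$. Therefore
$$-J_k'(r)=(2k+1)\frac P2\big(A_+^{k+1}-A_-^{k+1}\big)\ge\bar A^k\,\frac P2(A_+-A_-)=-\bar A^kJ_0'(r).$$
Integrating gives $J_k(\alpha)-J_k(1)\ge\bar A^k\big(J_0(\alpha)-J_0(1)\big)$.

Next, $J_0(r)=(\xi^2+\xi'^2-2rP^2)/(1-r^2P^2)$. Substituting $\xi^2+\xi'^2=\bar A(1-P^2)+2P^2$ gives
$$J_0(\alpha)-J_0(1)=\frac{P^2(1-\alpha)(2-\bar A-\alpha\bar A)}{1-\alpha^2P^2}\ge P^2(1-\alpha)(1-\alpha\bar A).$$
Thus (A.1) is at least
$$\alpha P^2(1-\alpha)\,\frac{1-\alpha\bar A}{1-\alpha t\bar A}\ge\frac{\alpha(1-\alpha)^2P^2}{1-\alpha t},$$
since the fraction on the left is nonincreasing in $\bar A\in[0,1]$. Finally, $P^2=\chi(W)\chi(W')$. ∎

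## Appendix B. Proof of Lemma 5.4

Assume without loss of generality that $w_+\ge w_-$. Consider $k$ independent signs of mean $v$, with sum $S$. Their density relative to the uniform law is $(1-v^2)^{k/2}e^{S\operatorname{artanh}v}$.

**Part (a).** First suppose that $g$ is not revealed. Let $M$ and $\sigma^2$ be the posterior mean and variance of $v$. We claim that
$$\sigma^2\le\mu(1-M^2).\tag{B.1}$$

Suppose $\mu\le\frac12$. Write $v=as+bs'$, where $s'=sg$, $a=(w_++w_-)/2$, and $b=(w_+-w_-)/2$. Then $a^2+b^2=\mu$. The posterior probabilities of $(s,s')$ satisfy
$$\frac{p_{++}p_{--}}{p_{+-}p_{-+}}=\Big(\frac{1-w_+^2}{1-w_-^2}\Big)^k\le1,$$
so $s$ and $s'$ have nonpositive posterior covariance. If $m_1,m_2$ are their posterior means, then
$$\sigma^2\le\mu-a^2m_1^2-b^2m_2^2\le\mu-M^2/2\le\mu(1-M^2).$$

Suppose $\mu\ge\frac12$, and let $e$ be the posterior mean of $v^2$. Then (B.1) reads $e\le\mu+(1-\mu)M^2$. If $S=0$, the likelihood favours the smaller bias, so $e\le\mu$. If $S\ne0$, then $|M|$ is the posterior mean of $w_g\tanh(|S|\operatorname{artanh}w_g)\ge w_g^2$, so $|M|\ge e$. The claim then follows from
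$$\mu+(1-\mu)e^2-e=(1-e)\big(\mu-(1-\mu)e\big)\ge0.$$

One more sample $V$ moves the posterior mean by $V\sigma^2/(1+VM)$. It thus lowers the mean squared error by $\mathbb E[\sigma^4/(1-M^2)]$, which is at most $\mu\,\mathbb E\sigma^2$ by (B.1). After $k$ samples the error is therefore at least $\mu(1-\mu)^k$. Averaging over $k\sim\mathrm{Poisson}(\rho)$ gives $\Psi\le\mu(1-e^{-\rho\mu})$.

If $g$ is revealed, the same bound with equal biases gives $w_g^2(1-e^{-\rho w_g^2})$. Let $\omega$ equal $w_g^2$ when $g$ is revealed and $\mu$ otherwise. Then $\mathbb E\omega=\mu$ and $\mathbb E\omega^2=\mu^2+\delta^2Y$. Jensen's inequality, under the law reweighted by $\omega/\mu$, yields
$$\Psi(v\mid O)\le\mathbb E\big[\omega(1-e^{-\rho\omega})\big]\le\mu\big(1-e^{-\rho\,\mathbb E\omega^2/\mu}\big).$$

**Part (b).** Fewer than two samples say nothing about $g$, so let $k\ge2$. Let $P_t$ be the law of the samples when $v=sw$, where $s$ is uniform and $w=\sqrt t$. Put $L=\operatorname{artanh}w$. The density of $P_t$ relative to the uniform law is $f=(1-t)^{k/2}\cosh(SL)$. Write $\mathbb E_0$ for expectation under the uniform law.

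The score for $w$ is $(\mathbb E[sS\mid\text{samples}]-kw)/(1-t)$. The variance of its numerator is
$$k(1-t)-\mathbb E[S^2\operatorname{sech}^2(SL)].$$
By Cauchy–Schwarz,
$$\mathbb E[S^2\operatorname{sech}^2(SL)]=(1-t)^k\,\mathbb E_0\frac{S^2}f\ge(1-t)^k\frac{(\mathbb E_0S^2)^2}{\mathbb E_0[S^2f]}=\frac{k(1-t)^k}{1+(k-1)t}.$$
Two applications of Bernoulli's inequality give
$$\frac{(1-t)^{k-1}}{1+(k-1)t}\ge\Big(\frac{1-t}{1+t}\Big)^{k-1}\ge1-\frac{2(k-1)t}{1+t}.$$
The variance of the numerator is thus at most $2k(k-1)t(1-t)/(1+t)$. Dividing by $4t(1-t)^2$ shows that the Fisher information for $t$ satisfies
$$\mathcal F(t)\le\binom k2\frac1{1-t^2}.$$

The curve $t\mapsto\sqrt{P_t}$ lies on a unit sphere and has speed $\frac12\sqrt{\mathcal F(t)}$. Hence the angle $\vartheta\in[0,\pi/2]$ between $\sqrt{P_{w_+^2}}$ and $\sqrt{P_{w_-^2}}$ is at most $N\arcsin\gamma$, where $N=\binom k2^{1/2}\ge1$. By concavity, $\sin\vartheta\le N\sin(\vartheta/N)\le N\gamma$.

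Now (5.1) bounds $\kappa$ for $k$ samples by $\binom k2\gamma^2$. Averaging over $k\sim\mathrm{Poisson}(\rho)$ gives $\kappa\le\gamma^2\rho^2/2$, and $\kappa\le1$ always holds. ∎
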